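# How Much May a Variant Expand? A Sharp Threshold for Testing Termination of General Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Yuan and You predict non-termination of a general logic program, under left-most selection, when subgoals recur as expanded variants of their ancestors. We ask how many rounds of expansion such a test must allow in order to halt on every program. A one-clause program shows that no number suffices if variables are matched by renaming. We therefore ignore variable names and allow an ancestor of size $n$ to undergo $\lceil n/g(n)\rceil$ rounds, where $g$ is nondecreasing. We prove the following. (1) For computable $g$, infinite chains of expansions characterize infinite derivations if and only if $g$ is bounded. (2) The test halts on all programs with non-floundering queries if and only if for every $m$ there is an $r$ with $g(K_m(r))\le r$. Here $K_m$ is the length function of Kruskal's theorem for a signature with $m$ symbols of each arity up to $m$. (3) Consequently $n/\alpha(n)$ rounds are too few, where $\alpha$ is the inverse Ackermann function, while a computable budget of $o(n)$ rounds is enough. All the counterexamples are binary programs.

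## 1 Introduction

A dynamic termination test runs a query and compares each selected subgoal with its ancestors. It answers *Yes* if the evaluation ends, and it reports a likely loop if it sees enough similar subgoals. A narrow notion of similarity gives fewer false reports. If the notion is too narrow, however, the test itself may run forever.

Shen, Yuan and You [1] use a very narrow notion, taken from [2]. An atom $B$ is an *expanded variant* of $A$ if, after variable renaming, $B$ is $A$ with some subterms grown into larger terms that contain them. Later work replaced this by the subsequence order on symbol strings [3, 4]. Program specialization uses homeomorphic embedding [6, 7, 8]. These two relations put no limit on the number of places where an atom grows. The resulting tests halt because the relations are well-quasi-orders.

Two observations suggest looking between these extremes. First, the definition in [1] allows one round of growth, whereas Example 4.4 and the proof of Lemma 3.3 in that paper allow growth inside a term that has itself grown. Second, if variable names are ignored, an unlimited number of rounds gives exactly homeomorphic embedding. So we ask: *how many rounds does the test need?*

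We give an ancestor of size $n$ a budget of $\lceil n/g(n)\rceil$ rounds, with $g$ nondecreasing and variable names ignored. For computable $g$ there are three cases.

| Growth of $g$ | Every infinite derivation has an infinite chain of expansions | The test always halts |
|---|---|---|
| bounded | yes | yes |
| unbounded, and $\forall m\,\exists r:\ g(K_m(r))\le r$ | no | yes |
| otherwise | no | no |

In the middle case there are infinite sequences of atoms in which no atom is similar to an earlier one, so the usual argument for halting is unavailable. The test halts nevertheless, because no program can build the large atoms needed to escape it without being reported on the way. The positive results hold even if the budget is charged for every growing subterm, and not merely for every round.

Section 2 defines expansions with a budget and explains why variable names must be dropped. Section 3 determines when such expansions characterize infinite derivations. Section 4 proves the threshold for halting, which is our main result, and gives examples. Section 5 discusses earlier work, and Section 6 concludes.

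### 1.1 Preliminary

Every symbol has a fixed arity. Terms and atoms are ordered trees, and $|t|$ is the number of nodes of $t$. (For an atom this is one more than in [1].) The numeral $s^r(0)$ is written $\underline r$. Terms built from unary symbols are written as words, so $abe$ means $a(b(e))$.

A query is a single atom, and we assume that it does not flounder. A *derivation* is a path from the root in the generalized SLDNF-tree of [1]. The left-most subgoal is always selected, and there are three kinds of step:

- a *resolution step* on a positive subgoal;
- the *deletion* of a ground subgoal $\neg A$ whose subsidiary tree fails finitely;
- a *dotted edge* from $\leftarrow\neg A,\dots$ to the root $\leftarrow A$ of the subsidiary tree.

A *call* is a node $v$ whose selected subgoal is positive, and $A_v$ is that subgoal as it stands at $v$. The *parent* of a subgoal is the call whose resolution step introduced it. Across a dotted edge, $A$ keeps the parent of $\neg A$. This makes the calls of a derivation into a finitely branching tree. We write $u\prec v$ if $u$ is a proper ancestor of $v$ in it. An infinite derivation has infinitely many calls, so by König's lemma it has an infinite $\prec$-chain.

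A program is *binary* if the body of every clause is one positive literal. Then each call is an ancestor of all later calls of its derivation.

For a given program and query, $\rho\ge2$ bounds the arities, $\ell$ bounds the number of literals in a body, and $c_0$ bounds the total size of a clause. We need the following standard estimate.

**Lemma 1.1.** *After $t$ resolution steps from a query $Q$, every atom in the goal has size less than $\rho^{|Q|+c_0t}$.*

**Proof.** Consider the set of distinct subterms, atoms included, of the goal and the renamed input clause. Robinson's algorithm builds an mgu from bindings $X/w$, where $w$ is in the current set and does not contain $X$. Such a binding maps the set onto a set that is again closed under subterms and is no larger. Other mgus differ only by renaming. So after $t$ resolution steps the goal has at most $|Q|+c_0t$ distinct subterms. The subterms along a branch are distinct, so no branch has more nodes than this. ∎

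## 2 Expansions with a Budget

**Definition 2.1.** Let $s$ and $t$ be terms or atoms, with every variable read as the same constant $*$. An *embedding* of $s$ into $t$ is a symbol-preserving map $\varphi$ from the nodes of $s$ to the nodes of $t$ with the following property. If $y$ is the $i$-th child of $x$, then $\varphi(y)$ lies in the subtree rooted at the $i$-th child of $\varphi(x)$.

The node $y$ is *growing* if $\varphi(y)$ is not that child itself. The root of $s$ is growing if it is not sent to the root of $t$. The *cost* of $\varphi$ is the number of growing nodes. Its *nesting* is the largest number of growing nodes on one branch. We write $s\trianglelefteq t$ if an embedding exists.

The relation $\trianglelefteq$ is homeomorphic embedding. It is transitive. If $s\trianglelefteq t$ then $|s|\le|t|$, with equality only if $s$ and $t$ are the same tree. Atoms embed argument by argument, since predicate symbols occur only at roots.

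A sequence $t_0,t_1,\dots$ is *bad* if $t_i\not\trianglelefteq t_j$ whenever $i<j$. We use Kruskal's theorem in this form: over a finite signature, every bad sequence is finite [9, 10].

An expanded variant yields an embedding of nesting at most 1. Nesting is subadditive under composition, so $k$ rounds of expansion yield nesting at most $k$. Expanded variants also match variables through a one-to-one renaming. The next example shows why we drop that requirement.

**Example 2.1.** Consider the clause

$$p([edge(X,Y)|L])\leftarrow p([edge(X,Z),edge(Z,Y)|L])$$

and the query $p([edge(X,X)])$. The only derivation is infinite. Its $n$-th call lists the edges of a directed cycle on $n$ distinct variables. An embedding of one call into a later call that respected a renaming would place a directed cycle inside a longer directed cycle. This is impossible.

So no call is an expanded variant of an ancestor, however many rounds are allowed. Theorems 3.4 and 4.3 of [1] therefore fail as stated, and Algorithm 4.1 of [1] runs forever on this input.

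**Definition 2.2.** A *rate* is a nondecreasing function $g$ from positive integers to positive integers. A positive integer $r$ also denotes the constant rate with that value. Let $A$ and $B$ be atoms and $n=|A|$. Then $B$ is

- a *$g$-expansion* of $A$ if some embedding of $A$ into $B$ has nesting at most $\lceil n/g(n)\rceil$;
- a *tight $g$-expansion* of $A$ if some embedding has cost at most $n/g(n)$.

Every tight $g$-expansion is a $g$-expansion. We prove the positive results for tight expansions and the negative results for all expansions. The thresholds are thus the same for both notions.

The least cost can be computed in $O(|A||B|)$ arithmetic operations. Let $E(x,y)$ be the least number of growing nodes strictly below $x$ when $x$ is sent to $y$. Let $E'(x,y)$ be the minimum of $E(x,y')$ over the nodes $y'$ of the subtree at $y$. If $x$ and $y$ carry different symbols, $E(x,y)=\infty$. Otherwise, for their children $x_i$ and $y_i$,

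$$E(x,y)=\sum_i\min\{E(x_i,y_i),\,1+E'(x_i,y_i)\}.$$

For nesting, replace the sum by a maximum.

**Lemma 2.1.** *Let $w$ and $w'$ be terms built from unary symbols $a,b$ and a constant $e$. Suppose consecutive $b$'s are separated by exactly $r$ letters $a$ in $w$, and by exactly $r'\neq r$ letters $a$ in $w'$. If $w$ contains $M$ letters $b$, then every embedding of $w$ into $w'$ has nesting at least $M-1$.*

**Proof.** Take any $b$ of $w$ except the last. If none of the next $r+1$ nodes were growing, $ba^rb$ would be a factor of $w'$, which it is not. These $M-1$ groups of nodes are disjoint and lie on one branch. ∎

## 3 Characterizing Infinite Derivations by Expansions

We keep the three conditions of [1, Theorem 3.4] and change only the relation between atoms.

**Definition 3.1.** A *$g$-loop of length $d$* in a derivation is a chain of calls $u_1\prec\dots\prec u_{d+1}$ such that

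1. each $A_{u_{j+1}}$ is a $g$-expansion of $A_{u_j}$;
2. the sizes $|A_{u_j}|$ are all equal or strictly increasing;
3. the set of clauses applied between $u_j$ and $u_{j+1}$ does not depend on $j$.

Infinite loops are defined in the same way. A loop is *tight* if its expansions are tight.

**Theorem 3.1.** *Let $g$ be a rate.*

1. *If $g$ is bounded, a derivation is infinite if and only if it contains an infinite tight $g$-loop.*
2. *If $g$ is computable and unbounded, some binary program has an infinite derivation with no infinite $g$-loop.*

The proof rests on three lemmas, all of which are used again in Section 4. In the first, it is essential that the signature $\Delta$ does not depend on $r$.

**Lemma 3.2.** *For every finite signature there are a finite signature $\Delta$, a constant $c_1$, and maps $\beta_r$ $(r\ge1)$ from atoms to ground terms over $\Delta$ such that*

1. $|\beta_r(A)|\le c_1r|A|$;
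2. *if $\beta_r(A)\trianglelefteq\beta_r(B)$, then $B$ is a tight $r$-expansion of $A$.*

**Proof.** Let $\rho$ bound the arities, and put $q=2(\rho+1)r$ and $n=|A|$. Process the nodes of $A$ from the leaves upward. The weight of a node is 1 plus the weights of its unmarked children. Mark the node if its weight is at least $q$.

Different marked nodes count disjoint sets of nodes, so at most $n/q$ nodes are marked. A connected set of unmarked nodes has fewer than $q$ members, since the weight of its top node counts all of them.

Let $X$ be the closure of the marked set under lowest common ancestors, so $|X|\le 2n/q$. Cut every edge incident with $X$. This cuts at most $(\rho+1)|X|\le n/r$ edges. Call the resulting components *blocks*. In each block, put a hole $\Box$ in place of every child that was cut off.

A block is either one node of $X$, with at most $\rho$ holes, or a connected set of fewer than $q$ nodes outside $X$. A block of the second kind has at most one hole. Otherwise two nodes of $X$ would have their lowest common ancestor in the block. So every block, holes included, has size at most $q$.

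Write a block in prefix notation and pad it with blanks to length exactly $q$. Regard the result as a term of size $q+1$ over new unary symbols and one constant. This term is the *code* of the block, and it determines the block.

Take new symbols $h_0,\dots,h_\rho$, where $h_k$ has arity $k+1$. Represent a block with $k$ holes, together with everything below it, by $h_k(\mathit{code},t_1,\dots,t_k)$, where $t_j$ represents what hangs at the $j$-th hole. Let $\beta_r(A)$ represent the root block. Its size is at most $(q+2)n$, which proves 1.

An embedding of $\beta_r(A)$ into $\beta_r(B)$ sends $h_k$-nodes to $h_k$-nodes and embeds their codes. All codes have the same size, so each block of $A$ goes to an identical block of $B$. The block at its $j$-th hole goes to a block at or below the $j$-th hole of the image. The root block contains the predicate symbol, so it goes to the root block.

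Mapping each block identically onto its image therefore embeds $A$ into $B$. Only the lower ends of cut edges can be growing, so the cost is at most $n/r$. ∎

The second lemma turns a condition on ancestors into a condition on the whole derivation. Attach to each node a list called its *stack*. The first stack is $[\bot]$, where $\bot$ is a dummy parent of the first call. The stack changes as follows.

- A resolution step at a call $v$, using a body with $n$ literals, replaces the head by $n$ copies of $v$.
- A deletion removes the head.
- A dotted edge leaves the stack unchanged.

By induction, the parent of the $i$-th subgoal of a goal is the $i$-th entry of its stack.

**Lemma 3.3.** *Label $\bot$ and the calls of a derivation by ground terms $\lambda(\cdot)$ so that $u\prec v$ implies $\lambda(u)\not\trianglelefteq\lambda(v)$. For a stack $\sigma$, let $\lambda(\sigma)$ be the list of the labels of its entries, built with constructors that occur in no label. If $\sigma$ is the stack at a call and $\sigma'$ is the stack at a later node, then $\lambda(\sigma)\not\trianglelefteq\lambda(\sigma')$.*

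**Proof.** At least the head of $\sigma$ is removed between the two nodes. Write $\sigma=y\,u\,x$, where $u$ is the deepest entry of $\sigma$ that is removed. Then $\sigma'=z\,x$ for some list $z$. An entry is only ever replaced by copies of one of its children. So every entry of $z$ is a proper descendant of $u$.

An embedding of $\lambda(\sigma)$ into $\lambda(\sigma')$ maps entries to entries injectively and in order, and it embeds their labels. The image of $u$ must be followed by at least as many entries as $x$ has, so it lies in $z$. This contradicts the assumption on $\lambda$. ∎

The third lemma builds a program that escapes the test from any program that runs for long enough.

**Definition 3.2.** Let $T$ be a positive program with a unary predicate $run$, in which some argument positions of each predicate are declared *inputs*. Let $\hat A$ be the atom $A$ with its other arguments replaced by $0$. Then $T$ is a *timer* for a function $F$ if, for every $r\ge1$,

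- the tree for $\leftarrow run(\underline r)$ is finite;
- each successful derivation in it has at least $F(r)$ steps;
- $\hat A_v$ is ground for each call $v$ in it.

The timer is *total* if each of these trees has a successful derivation. It is *quiet* if, in each of them, $u\prec v$ implies $\hat A_u\not\trianglelefteq\hat A_v$.

**Lemma 3.4.** *Let $g$ be a rate and $T$ a timer for $F$, where $F(r)\ge r+1$ and $g(F(r))\ge(r+1)^2$ for all $r\ge1$. There are a binary program $P_T$ and a ground query $Q_T$, computable from $T$ and $F$, with these properties.*

1. *Their tree is infinite if $T$ is total. It is finite if $run(\underline r)$ fails for all large $r$.*
2. *Each derivation splits into finite consecutive segments, called levels, and no call is a $g$-expansion of a call in an earlier level.*
3. *If $T$ is quiet, no call is a $g$-expansion of an ancestor.*

**Proof.** Label the calls of $T$ by $\lambda(v)=\hat A_v$, and label $\bot$ by a new constant $\bot$. Consider the goal and the labelled stack after $t$ steps from $run(\underline r)$. Each is a list with at most $1+\ell t$ entries. By Lemma 1.1, the entries have size less than $\rho^{r+2+c_0t}$. So we can compute from $T$ an integer $c\ge2$ such that the two lists together have size at most $c^{\max(r,t)}$.

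*The program.* Treat the predicates of $T$ as function symbols. Let $p,a,b,e$ and the list constructors be new. The program $P_T$ consists of $C_1$, $C_2$, $C_4$, and one clause $C_3$ for each clause $H\leftarrow B_1,\dots,B_k$ of $T$. The variables displayed in $C_3$ do not occur in that clause.

$$
\begin{aligned}
C_1:\ &p(G,S,X,Y,s(I),R,U,V)\leftarrow p(G,S,X,Y,I,R,a(U),V).\\
C_2:\ &p(G,S,s(X),Y,0,R,U,V)\leftarrow p(G,S,X,s^c(Y),R,R,b(U),V).\\
C_3:\ &p([H|G],[Z|S],0,Y,0,R,U,V)\leftarrow\\
&\qquad p([B_1,\dots,B_k|G],[\underbrace{\hat H,\dots,\hat H}_{k}|S],Y,0,0,R,U,V).\\
C_4:\ &p([\,],[\,],0,Y,0,R,U,V)\leftarrow p([run(s(R))],[\bot],s(0),0,0,s(R),e,U).
\end{aligned}
$$

Put $r_0=c^2+c+5\ge11$ and $M_0=c^{F(r_0-1)}$. The query is

$$Q_T=p\big([run(\underline{r_0})],[\bot],s(0),0,0,\underline{r_0},e,(a^{r_0-1}b)^{M_0}e\big).$$

*Its derivations.* We call the eight arguments $G,S,X,Y,I,R,U,V$ and identify numerals with numbers. *Level $r$* consists of the calls with $R=r$. Its *stage $t$* consists of the calls reached after exactly $t$ uses of $C_3$ in that level. The following facts hold by induction.

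- In stage $t$, $G$ is the goal after $t$ steps of a derivation of $T$ from $run(\underline r)$, and $S$ is its labelled stack. Here we use that labels are ground, so later substitutions do not change them.
- Stage $t$ starts with $X=c^t$ and $Y=I=0$. It applies $C_2$ exactly $c^t$ times, each time followed by $r$ applications of $C_1$. Throughout the stage $cX+Y=c^{t+1}$, and the pair $(X,I)$ decreases lexicographically at each step.
- Consecutive $b$'s are separated by $r$ letters $a$ in $U$, and by $r-1$ letters $a$ in $V$.

The trees of $T$ are finite, so each level is finite. Clause $C_4$ leads to level $r+1$ exactly after a successful derivation of $run(\underline r)$. This proves 1.

*Calls in different levels.* Let $A$ be the atom of a call in stage $t$ of level $r$. Let $M$ be the larger of the numbers of $b$'s in $U$ and in $V$.

The word $V$ has at least $c^{F(r-1)}$ letters $b$. For $r=r_0$ this holds by the choice of $Q_T$. For $r>r_0$, the last stage of level $r-1$ alone wrote that many. If $t\ge1$, stage $t-1$ wrote $c^{t-1}$ letters $b$ into $U$. Hence

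$$M\ge F(r-1),\qquad M\ge c^r,\qquad M\ge c^{t-1}.$$

It follows that

$$
\begin{aligned}
|G|+|S|&\le cM, & |X|+|Y|&\le c^2M+2,\\
|I|+|R|&\le2r+2, & |U|+|V|&\le2(r+1)M+2.
\end{aligned}
$$

Since $M\ge2^r$, we have $2r+7\le3M$. Adding the bounds and counting the symbol $p$ gives

$$|A|\le(c^2+c+5+2r)M\le3rM.$$

Also $|A|\ge M\ge F(r-1)$, so $g(|A|)\ge r^2$. The budget of $A$ is therefore at most $\lceil 3M/r\rceil$. This is less than $M-1$, because $r\ge11$ and $M\ge2^{11}$.

In a later level, the spacing in $U$ differs from $r$ and the spacing in $V$ differs from $r-1$. By Lemma 2.1, every embedding of $A$ into a call of that level has nesting at least $M-1$. This proves 2.

*Calls in the same level.* Let $T$ be quiet. If two calls lie in different stages, the earlier $S$ does not embed into the later one, by Lemma 3.3. If they lie in the same stage, the later call has a smaller $X$ or a smaller $I$. In both cases there is no embedding at all. Together with 2, this proves 3. ∎

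To build timers we use the usual translation of recursive definitions into positive programs. Each function gets its own predicate, whose last argument is the output and whose other arguments are inputs. A composition becomes one clause. A primitive recursion becomes

$$f(0,\vec X,Y)\leftarrow f_0(\vec X,Y).\qquad f(s(N),\vec X,Y)\leftarrow f(N,\vec X,Z),\,f_1(N,\vec X,Z,Y).$$

A call with numerals as inputs and a variable as output has a finite tree and exactly one answer. Moreover, a descendant with the same predicate as its ancestor has a smaller first argument. So *primitive recursive subroutines never violate quietness*. By Kleene's normal form, adding one search loop gives every total computable function, still with a finite tree and one answer, though possibly not quietly.

**Proof of Theorem 3.1.** 1. A derivation containing an infinite loop is infinite. Conversely, let $g\le r$ and take an infinite $\prec$-chain in an infinite derivation. Colour each pair $u\prec v$ of the chain by three data:

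- whether $\beta_r(A_u)\trianglelefteq\beta_r(A_v)$;
- whether $|A_u|=|A_v|$;
- the set of clauses applied between $u$ and $v$.

Ramsey's theorem gives an infinite homogeneous subchain. By Kruskal's theorem, its first datum is "yes". By Lemma 3.2 the subchain is a tight $r$-loop, and hence a tight $g$-loop.

2. Let $F(r)$ be the least $n\ge r+1$ with $g(n)\ge(r+1)^2$. This function is total and computable. Take a program for it, with predicate $f$, and add

$$run(R)\leftarrow f(R,Y),down(Y).\qquad down(0).\qquad down(s(Y))\leftarrow down(Y).$$

With no positions declared as inputs, this is a total timer for $F$. Lemma 3.4 gives a binary program with an infinite derivation. Its levels are finite, so an infinite chain of calls has two consecutive members in different levels. That pair violates condition 1 of Definition 3.1. ∎

## 4 Testing Termination with a Budget

### 4.1 Definition of Completeness

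The following is Algorithm 4.1 of [1], for one query and with $g$-expansions in place of expanded variants. If $g$ is not computable, it is supplied as an oracle.

**Algorithm 4.1** ($\mathit{Test}_g$).

- Input: a general logic program $P$, a query $Q$ and a depth bound $d\ge1$.
- Output: *Yes* or a derivation.
- Method: build the generalized SLDNF-tree depth-first. If a derivation with a $g$-loop of length $d$ appears, return it. If the tree is completed, return *Yes*.

**Definition 4.1.** A rate $g$ is *complete* if $\mathit{Test}_g$ halts on every input.

The answer *Yes* always implies termination, so halting is the only issue. Theorem 3.1 shows that bounded rates are complete. It does not settle the unbounded ones, since the test needs only a finite loop.

**Definition 4.2.** For $m\ge1$, let $\Sigma_m$ have $m$ symbols of each arity $0,\dots,m$. A sequence $t_0,t_1,\dots$ is *$r$-controlled* if $|t_i|\le r+i$ for all $i$. For $r\ge1$, let $K_m(r)$ be the greatest length of an $r$-controlled bad sequence of ground terms over $\Sigma_m$.

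By Kruskal's theorem and König's lemma there are only finitely many such sequences. So $K_m(r)$ is finite and computable from $m$ and $r$. It is nondecreasing in both.

### 4.2 A Necessary and Sufficient Condition for Completeness

**Theorem 4.1.** *A rate $g$ is complete if and only if*

$$\text{for every } m\ge1 \text{ there is an } r\ge1 \text{ with } g(K_m(r))\le r.\tag{$*$}$$

*More precisely:*

1. *If $(*)$ holds, every infinite derivation of every general logic program contains tight $g$-loops of all finite lengths.*
2. *If $(*)$ fails, some binary program and ground query have an infinite tree in which no call is a $g$-expansion of an ancestor.*

We first establish three lemmas. The first shows that exponential control can be traded for a larger signature.

**Lemma 4.2.** *For every finite signature $\Delta$ and integer $c\ge2$ there is an $m$ with the following property. If $r\ge1$, $L\ge0$, and $t_0,\dots,t_{L-1}$ is a bad sequence of ground terms over $\Delta$ with $|t_i|\le c^{r+i}$, then $c^{r+L}\le K_m(r)$.*

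**Proof.** Take $3c$ new unary symbols and $3c$ new constants. Let $W_j$ be the set of the $(3c)^j$ terms of size $j$ over them. Let $W'_j$ be a copy of $W_j$ over further new symbols, and let $pair$ be a new binary symbol. Choose $m$ so that $\Sigma_m$ contains a copy of $\Delta$ and of all the new symbols.

List first the members of $W'_r$. Then, for $i=0,\dots,L-1$, list the group of all terms $pair(t_i,w)$ with $w\in W_{r+i+1}$.

This sequence is bad. Within a group, the terms are distinct and of equal size. The first group shares no symbol with the others. An embedding between two of the other groups would give $t_i\trianglelefteq t_j$ with $i<j$.

The sequence is also $r$-controlled. The terms of the first group have size $r$. With $x=r+i$, a term $pair(t_i,w)$ has size at most $c^x+x+2\le(3c)^x$, and the group before it has $(3c)^x$ members.

The last group has $(3c)^{r+L}$ members, which gives the bound. ∎

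The second lemma bounds the size that atoms can reach before a loop of constant rate $r$ appears. One $m$ serves all $r$.

**Lemma 4.3.** *For all $P$, $Q$ and $d$ there is an $m$ such that, for every $r\ge1$, every infinite derivation from $Q$ contains a tight $r$-loop of length $d$ whose atoms have size at most $K_m(r)$.*

**Proof.** Colour a pair of calls $u\prec v$ by whether $|A_u|=|A_v|$ and by the set of clauses applied between them. By the finite Ramsey theorem there is an $N$, depending only on $P$ and $d$, such that every $\prec$-chain of $N$ calls has a homogeneous subchain of $d+1$ calls.

Fix $r$ and an infinite derivation with calls $v_0,v_1,\dots$. Say that a $\prec$-chain is *ascending* if the terms $\beta_r(A_v)$ along it form a $\trianglelefteq$-chain. By transitivity and Lemma 3.2, an ascending chain of $N$ calls contains a tight $r$-loop of length $d$.

Suppose that $v_0,\dots,v_{L-1}$ contain no such loop. For each of these calls $v$, let $j(v)<N$ be the greatest number of calls in an ascending chain ending at $v$. With new unary symbols $o_1,\dots,o_{N-1}$, put

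$$\lambda(v)=o_{j(v)}(\beta_r(A_v)),$$

and label $\bot$ by a new constant.

Suppose $u\prec v$ are calls and $\lambda(u)\trianglelefteq\lambda(v)$. Then $j(u)=j(v)$ and $\beta_r(A_u)\trianglelefteq\beta_r(A_v)$. The latter implies $j(v)>j(u)$, a contradiction. So Lemma 3.3 applies. If $\sigma_t$ is the stack at $v_t$, the sequence $\lambda(\sigma_0),\dots,\lambda(\sigma_{L-1})$ is bad. Its signature depends only on $P$, $Q$ and $d$.

Exactly $t$ resolution steps precede $v_t$. So $\sigma_t$ has at most $1+\ell t$ entries. By Lemmas 1.1 and 3.2, their labels have size at most $1+c_1r\rho^{|Q|+c_0t}$. Hence there is an integer $c\ge2$, depending only on $P$ and $Q$, such that

$$|\lambda(\sigma_t)|\le c^{r+t}\ \text{ for } t<L,\qquad |A_{v_t}|\le c^{r+t}\ \text{ for all } t.$$

Lemma 4.2 gives an $m$, depending only on $P$, $Q$ and $d$, with $c^{r+L}\le K_m(r)$.

In particular there is a largest $L$ for which the supposition holds. For that $L$, the calls $v_0,\dots,v_L$ contain a tight $r$-loop of length $d$. Their atoms have size at most $c^{r+L}\le K_m(r)$. ∎

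The third lemma goes the other way. A program can run for $K_m(r)$ steps without any ancestor embedding into a descendant. It does so by searching through the bad sequences themselves.

**Lemma 4.4.** *For every $m$ there is a quiet total timer for $K_m$.*

**Proof.** Code ground terms over $\Sigma_m$ by numbers in a standard way, so that a term has a larger code than its arguments. Also code the pairs $(r,\tau)$, where $\tau$ is a finite sequence of terms. A *successor* of $(r,\tau)$ is a pair $(r,\tau t)$ such that $\tau t$ is bad and $r$-controlled. The following functions on codes are primitive recursive:

- $init(r)$, the code of $r$ paired with the empty sequence;
- $deg(S)$, the number of successors of $S$;
- $ext(S,i)$, the $(i+1)$-th successor of $S$;
- $last(S)$, the code of the last term of $S$;
- $sym(C)$ and $arg_i(C)$, the number of the root symbol and the code of the $i$-th argument of the term coded by $C$.

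Add the following clauses to their programs. Here $top$ is a new constant. There is one clause for $dec$ for each symbol $f$ of $\Sigma_m$, with number $j$ and arity $k$.

$$
\begin{aligned}
&run(R)\leftarrow init(R,S),\,deg(S,I),\,walk(top,I,S).\\
&walk(W,0,S).\\
&walk(W,s(I),S)\leftarrow ext(S,I,S'),\,last(S',C),\,dec(C,W'),\,deg(S',I'),\\
&\qquad\qquad walk(W',I',S'),\,walk(W,I,S).\\
&dec(C,f(W_1,\dots,W_k))\leftarrow sym(C,J),\,eq(J,\underline j),\\
&\qquad\qquad arg_1(C,C_1),\,dec(C_1,W_1),\dots,arg_k(C,C_k),\,dec(C_k,W_k).\\
&eq(J,J).
\end{aligned}
$$

All arguments of $run$, $walk$ and $eq$ are inputs, as is the first argument of $dec$. Inputs are ground at every call.

A call of $dec$ has a finite tree and exactly one answer, the term coded by $C$. Its descendants with predicate $dec$ have smaller first arguments, so it embeds into none of them. The predicates $run$ and $eq$ are not recursive.

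In every call $walk(W,I,S)$, the numeral $S$ codes an $r$-controlled bad sequence and $I\le deg(S)$. The term $W$ is the last member of that sequence, or $top$ if it is empty. A descendant with predicate $walk$ is of one of two kinds.

- It has the same $S$ and a smaller $I$. Then the second argument does not embed.
- Its sequence properly extends that of $S$. Then the first argument does not embed, because the longer sequence is bad and does not contain $top$.

So the program is quiet.

There are finitely many $r$-controlled bad sequences, so the tree for $run(\underline r)$ is finite. It has exactly one successful derivation. That derivation calls $walk$ on every one of these sequences, so it has at least $K_m(r)$ steps. ∎

**Proof of Theorem 4.1.** 1. Given $P$, $Q$ and $d$, take $m$ from Lemma 4.3. By $(*)$ there is an $r$ with $g(K_m(r))\le r$. Every infinite derivation contains a tight $r$-loop of length $d$ whose atoms $A$ have $|A|\le K_m(r)$. For these atoms $g(|A|)\le r$, so the loop is a tight $g$-loop.

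If $\mathit{Test}_g$ ran forever, it would generate an infinite, finitely branching tree. By König's lemma it would generate every node of some infinite derivation. It would then have stopped at the loop just found. So $g$ is complete.

2. Suppose that for some $m$ we have $g(K_m(r))>r$ for all $r\ge1$. Note that $(r+1)^2+i\le4^{r+i}$ for $r\ge1$ and $i\ge0$. Apply Lemma 4.2, with $\Delta=\Sigma_m$ and $c=4$, to a longest $(r+1)^2$-controlled bad sequence. This gives an $m'$ such that

$$K_{m'}(r)\ge4^{\,r+K_m((r+1)^2)}\quad\text{for all } r\ge1.$$

So $F=K_{m'}$ satisfies $F(r)\ge r+1$ and $g(F(r))\ge g(K_m((r+1)^2))>(r+1)^2$. Lemma 4.4 gives a quiet total timer for $F$, and Lemma 3.4 gives the required program and query. On them, $\mathit{Test}_g$ finds no loop and never completes the tree, whatever the value of $d$. ∎

**Corollary 4.5.** *The rate $g^*(n)=\min\{r\ge1:n\le K_r(r)\}$ is computable, unbounded and complete. Its budget $\lceil n/g^*(n)\rceil$ is $o(n)$.*

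**Proof.** The $r$ constants of $\Sigma_r$ form a bad sequence, so $r\le K_r(r)<\infty$. Hence $g^*$ is a computable unbounded rate. For every $m$ we have $g^*(K_m(m))\le m$, which gives $(*)$. ∎

When $(*)$ fails, no other algorithm can supply the verdict of the test.

**Corollary 4.6.** *Fix a computable rate $g$ and a depth bound $d$. The set of positive programs and queries on which $\mathit{Test}_g$ returns Yes is decidable if and only if $(*)$ holds.*

**Proof.** If $(*)$ holds, run the test. Otherwise take $F$ and its timer from the proof of Theorem 4.1(2). Given a Turing machine, let $halt(r)$ be 1 if it stops within $r$ steps and 0 otherwise. This function is primitive recursive. Put $halt(R,J),eq(J,0)$ at the front of the body of the clause for $run$.

The result is a quiet timer $T$ for $F$. If the machine never stops, $T$ is total. If it stops, $run(\underline r)$ fails for all large $r$. By Lemma 3.4, $\mathit{Test}_g$ returns *Yes* on $P_T$ and $Q_T$ exactly when the machine stops. Since $F$ is computable, so is the reduction. ∎

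### 4.3 Examples

**Example 4.1** (an almost linear budget that is too small). Let $\mathit{Ack}$ be Ackermann's function and $\alpha(n)=\min\{j\ge1:\mathit{Ack}(j,j)\ge n\}$. Let $sq$ compute $(r+1)^2$, and let $down$ be as above. Consider

$$
\begin{aligned}
&run(R)\leftarrow sq(R,N),\,ack(N,N,Y),\,down(Y).\\
&ack(0,N,s(N)).\\
&ack(s(M),0,Y)\leftarrow ack(M,s(0),Y).\\
&ack(s(M),s(N),Y)\leftarrow ack(s(M),N,Z),\,ack(M,Z,Y).
\end{aligned}
$$

Declare as inputs the argument of $down$ and the first two arguments of $ack$. They decrease lexicographically from an ancestor to a descendant with the same predicate. So this is a quiet total timer for $F(r)=\mathit{Ack}((r+1)^2,(r+1)^2)$, and $\alpha(F(r))=(r+1)^2$.

By Lemma 3.4, one binary program makes $\mathit{Test}_g$ run forever for every rate $g\ge\alpha$ and every depth bound. This covers the budget $\lceil n/\alpha(n)\rceil$. It also covers $g(n)=n$, the single round of [1], so ignoring variable names does not by itself repair that test.

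**Example 4.2** (a false report that a budget avoids). Consider the query $p((ba)^{10}e)$ and the program

$$
\begin{aligned}
&p(W)\leftarrow\neg wide(W),\,pad(W,W'),\,p(W').\\
&wide(b(a(a(a(a(X)))))).\\
&pad(e,e).\\
&pad(a(X),a(Y))\leftarrow pad(X,Y).\\
&pad(b(X),b(a(Y)))\leftarrow pad(X,Y).
\end{aligned}
$$

The calls of $p$ are $p((ba^j)^{10}e)$ for $j=1,\dots,4$, and the last one fails. Each embeds into the next, and the same clauses are applied in between. With $d=2$, a test based on unrestricted embedding or on symbol strings reports a loop.

Now take the constant rate 8, which is complete. The first three of these atoms have size at most 42, so their budget is at most 6. By Lemma 2.1, embedding one of them into a later one needs nesting at least 9. Recursive calls of $pad$ have shrinking first arguments. So $\mathit{Test}_8$ returns *Yes*.

## 5 Related Work

### 5.1 Work on Loop Checking

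Completeness of loop checks was studied systematically by Bol, Apt and Klop [5]. Expanded variants were introduced in [2] and applied to general programs in [1]. Payet and Mesnard [19] observed that an expanded variant need not indicate a real loop. Examples 2.1 and 4.1 concern the opposite failure, an infinite derivation with no expanded variant.

The successor [3] of [1] notes that expanded variants are not transitive. It replaces them by subsequences of symbol strings, with all variables identified, and characterizes infinite derivations using Higman's lemma. LP-check [4] rests on that result, and we have adopted its treatment of variables. Every $g$-expansion gives a subsequence of symbol strings, so Theorem 3.1(1) strengthens the characterization of [3].

Homeomorphic embedding was brought into supercompilation by Sørensen and Glück [6]. Leuschel analysed it and refined its treatment of variables [7, 8]. Those methods obtain halting from a property of all infinite sequences of atoms. The rate $g^*$ lacks that property: one call from each level in the proof of Theorem 3.1(2) gives an infinite sequence in which no atom is a $g^*$-expansion of an earlier one.

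The closest precedent that we know for this behaviour is Turchin's relation, which detects a single insertion in a call stack. It finds a pair in every infinite trace of a prefix grammar, though not in every infinite sequence; see Nepeivoda [12]. That result depends on the restricted way in which a stack changes. Theorem 4.1 concerns whole atoms in arbitrary programs and determines exactly which rates work.

### 5.2 Work on Well-Quasi-Orders

Ilie [11] studied relations on words that lie between the factor and subword orders, and gave a necessary and sufficient condition for them to have the finite basis property. The distinction between bounded and unbounded rates in Theorem 3.1 is a result of this kind, and for arbitrary sequences of words we claim no priority for it. Our main contribution is the second threshold, $(*)$, which arises because the sequence must be produced by a program.

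Functions like $K_m$ come from Friedman's finite forms of Kruskal's theorem; see Gallier [13]. Weiermann [14] bounded the lengths of controlled bad sequences over a finite signature by Hardy functions with indices below the small Veblen ordinal. Lepper [15] showed that this range is exhausted by simply terminating rewrite systems. Lemma 4.4 plays a role similar to Lepper's construction, and it is much easier because only ancestors are compared. These results indicate how slowly a complete rate must grow, but our proofs do not use them. Weiermann [16] also found a sharp threshold for the provability of a finite form of Kruskal's theorem. In Theorem 4.1 it is the truth of the halting statement that changes.

Several of our devices are familiar. Closing a set of tree nodes under lowest common ancestors is standard, as is slowing a bad sequence by padding. Lemma 3.3 is in the spirit of multiset termination proofs [18]. Clause $C_3$ is a form of binarization [17].

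## 6 Conclusions

We have determined how much expansion the termination test of [1] must allow, for left-most selection, with variable names ignored, and for budgets $\lceil n/g(n)\rceil$ with $g$ nondecreasing. For computable rates, characterizing infinite derivations takes a budget that is a fixed fraction of the size of the ancestor. Halting takes less, and the exact requirement is $(*)$. Both thresholds are the same for binary and general programs, and the same whether rounds or growing subterms are counted.

For practical use, every constant rate gives a complete test with quadratic comparisons. It reports a loop only if the same test with unrestricted embedding does, and it sometimes avoids a false report. How often this happens on real programs is a question for experiments.
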